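\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,array,natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Noncentral normal references for high-dimensional two-sample tests: a short proof of the shifted-null boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Wang (2026a), which determines when the squared norm of a noncentral Gaussian vector is close in law to a shift of its central version. The original proof combines a total variation theorem for polynomials in log-concave vectors, a Poisson mixture, a H\"older estimate for a density and a fourth-moment calculation. We replace these by one Gaussian integral, which gives the ratio of the two characteristic functions. Fourier inversion then yields the fourth-root and three-quarter upper bounds in a single calculation, and symmetrization yields the lower bound. The argument also strengthens the theorem: the fourth-root constant becomes explicit, the three-block constant is halved, and the lower bound improves from quadratic to linear order. All three exponents are optimal.
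\end{abstract}

\section{Introduction}
In the two-sample Behrens--Fisher problem, two mean vectors are compared while the covariance matrices are allowed to differ. When the dimension is large, many tests use the squared distance between the sample means \citep{BaiSaranadasa1996,ChenQin2010}. This statistic need not be asymptotically normal. The normal-reference approach therefore works with the law it would have if both samples were Gaussian \citep{ZhangEtAl2021}.

After normalization, that law is the law of $\|\bm G+\bm\theta\|^2$, where $\bm G\sim N(\bm0,\bm\Omega)$ and $\bm\theta$ is the scaled difference of the population means. In the expansion
\[
 \|\bm G+\bm\theta\|^2=\|\bm G\|^2+2\bm\theta^\top\bm G+\|\bm\theta\|^2,
\]
power calculations usually drop the middle term, leaving a shifted null law. The usual justification is the assumption $\bm\theta^\top\bm\Omega\bm\theta=o\{\tr(\bm\Omega^2)\}$ \citep{ZhangEtAl2021,WangXu2022}. \citet[Theorem~3.1]{Wang2026a} showed that this assumption is also necessary, by bounding the Kolmogorov error on both sides in terms of $\Delta=\bm\theta^\top\bm\Omega\bm\theta/\tr(\bm\Omega^2)$.

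Wang's proof, the only earlier one known to us, uses a separate method for each of three bounds. The upper bound of order $\Delta^{1/4}$ is imported from \citet[Theorem~3.5]{Kosov2021}, whose proof uses the Carbery--Wright inequality and a localization lemma for log-concave measures. The upper bound of order $\Delta^{3/4}$, valid under a spectral condition, uses a compound Poisson representation, H\"older continuity of the null density and a Taylor expansion. The lower bound, of order $\Delta^2$, uses mixed fourth moments and an optimized truncation.

We obtain all three from one formula. The characteristic function under the alternative equals that of the shifted null law times $e^{-\psi}$, where, in suitable units,
\[
 \frac{\Delta t^2}{2(1+t^2)}\le\re\psi(t)\le|\psi(t)|\le\frac{\Delta t^2}{2}.
\]
Inserting the right-hand inequality in the inversion formula gives both upper bounds. The left-hand inequality says that the signal lowers the modulus of the characteristic function at every nonzero frequency. The loss therefore survives averaging over frequencies, and this gives the lower bound. The complete proof takes about a page, and the most advanced result it quotes is the inversion formula.

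The tools themselves are classical. The characteristic function of a Gaussian quadratic form and its inversion appear in \citet{Imhof1961}. Bounds on its modulus underlie the density and concentration estimates of \citet{GoetzeEtAl2019} and \citet{ChoudharyKuchibhotla2026}. For lower bounds on the Kolmogorov distance by weighted integrals of characteristic functions, see \citet[Section~19]{Bobkov2016}; we combine that idea with the standard device of symmetrization. From \citet{Wang2026a} we keep the blockwise bound on the modulus, used there to control densities, and the sign argument for the bound $1/2$. Our contribution is to observe that the factor $e^{-\psi}$ already carries both directions of the theorem, with no need to study densities or fourth moments.

Section~\ref{sec:setup} fixes the notation, Section~\ref{sec:boundary} states the results, and Section~\ref{sec:discussion} discusses their scope. Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:comparison} compares them with earlier arguments.

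\section{Test statistic and normal reference}\label{sec:setup}
Consider two independent random samples in $\R^p$ with sizes $n_i$, means $\bm\mu_i$, covariance matrices $\bm\Sigma_i$ and sample means $\bar{\bm Y}_i$, $i=1,2$. With $n=n_1+n_2$, put
\[
 T=\frac{n_1n_2}{n}\|\bar{\bm Y}_1-\bar{\bm Y}_2\|^2,\qquad
 \bm\theta=\sqrt{\frac{n_1n_2}{n}}(\bm\mu_1-\bm\mu_2),\qquad
 \bm\Omega=\frac{n_2}{n}\bm\Sigma_1+\frac{n_1}{n}\bm\Sigma_2.
\]
The normal reference for $T$ is $T_{\bm\theta}^*=\|\bm G+\bm\theta\|^2$, with $\bm G\sim N(\bm0,\bm\Omega)$, and its null version is $T_0^*=\|\bm G\|^2$. Below, $\bm\theta$ is any vector in $\R^p$ and $\bm\Omega$ is any nonzero positive semidefinite matrix, with eigenvalues $\lambda_1,\ldots,\lambda_p$. Define
\[
 A=\tr(\bm\Omega^2),\qquad
 \Delta_{\bm\theta}=\frac{\bm\theta^\top\bm\Omega\bm\theta}{A},\qquad
 d_{\bm\theta}=d_{\mathrm K}(T_{\bm\theta}^*,\,T_0^*+\|\bm\theta\|^2),
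\]
where $d_{\mathrm K}(X,Y)=\sup_x|F_X(x)-F_Y(x)|$. Here $F_X$ is the distribution function of $X$, and $\varphi_X$ will denote its characteristic function.

For $c>0$, we say that $\bm\Omega$ has \emph{$k$ blocks of mass $c$} if there are disjoint index sets $I_1,\ldots,I_k$ such that $\sum_{j\in I_\ell}\lambda_j^2\ge cA$ for each $\ell$. Every $\bm\Omega$ has one block of mass $1$.

\section{Approximation boundaries}\label{sec:boundary}
\subsection{The shifted null reference}
In this notation, Theorem~3.1 of \citet{Wang2026a} asserts that, for some absolute constant $C$,
\begin{equation}\label{eq:wang}
 \frac{\Delta_{\bm\theta}^2}{60+120\Delta_{\bm\theta}+24\Delta_{\bm\theta}^2}
 \le d_{\bm\theta}\le\min\{1/2,\,C\Delta_{\bm\theta}^{1/4}\}.
\end{equation}
It also asserts that three blocks of mass $c$ give $d_{\bm\theta}\le\min\{1/2,C_c\Delta_{\bm\theta}^{3/4}\}$ with $C_c=8\sqrt2/(3\pi c^{3/4})$, and that $d_{\bm\theta}\to0$ exactly when $\Delta_{\bm\theta}\to0$. We prove the following stronger form.

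\begin{theorem}[Shifted-null boundary]\label{thm:main}
For all $p$, $\bm\Omega$ and $\bm\theta$ as above,
\begin{equation}\label{eq:main}
 \frac{\Delta_{\bm\theta}}{30+18\Delta_{\bm\theta}}
 \le d_{\bm\theta}\le
 \min\left\{\frac12,\ \frac{8\sqrt2}{3\pi}\Delta_{\bm\theta}^{1/4}\right\}.
\end{equation}
If $\bm\Omega$ has $k$ blocks of mass $c$, where $k\in\{1,2,3\}$, then also
\begin{equation}\label{eq:blocks}
 d_{\bm\theta}\le\frac{16}{\pi k(4-k)}
       \left(\frac{\Delta_{\bm\theta}}{4c}\right)^{k/4}.
\end{equation}
In particular, for arbitrary sequences of dimensions, covariances and signals, $d_{\bm\theta}\to0$ if and only if $\Delta_{\bm\theta}\to0$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

The left side of \eqref{eq:wang} is at most $\Delta_{\bm\theta}/(120+24\Delta_{\bm\theta})$, so \eqref{eq:main} implies \eqref{eq:wang} with $C=8\sqrt2/(3\pi)<1.21$. For $k=3$, the right side of \eqref{eq:blocks} equals $\tfrac12C_c\Delta_{\bm\theta}^{3/4}$. Thus Wang's theorem follows with its stated constants, and with no restriction on the size of the signal.

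\subsection{Sharpness of the exponents}
The next two statements are not needed for Theorem~\ref{thm:main}. They show that its exponents cannot be improved. The upper bound in the first is inequality~(25) of \citet{Wang2026a}, which comes out of the same inversion step.

\begin{cor}[Exact order under spectral spread]\label{cor:linear}
If $r=\max_j\lambda_j/\sqrt A<1/2$, then
\[
 \frac{\Delta_{\bm\theta}}{30+18\Delta_{\bm\theta}}
 \le d_{\bm\theta}\le\frac{\Delta_{\bm\theta}}{\pi(1-4r^2)}.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Hence $d_{\bm\theta}$ has exact order $\min(1,\Delta_{\bm\theta})$ when $r$ stays below a constant less than $1/2$, and the linear order of the lower bound is optimal. For the upper bounds, we enlarge the two-dimensional example of \citet[Proposition~3.2]{Wang2026a}.

\begin{prop}[Optimal block exponents]\label{prop:sharp}
Fix $k\in\{1,2,3\}$ and $\kappa_0>0$. In dimension $k+1$, let $\bm\Omega=\diag(1,\ldots,1,\varepsilon^2)$ and $\bm\theta=(0,\ldots,0,a)^\top$, where $a>0$ and $a^2=\kappa_0\sqrt{2A}$. As $\varepsilon\downarrow0$, we have $\Delta_{\bm\theta}\to0$ and
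\[
 \liminf_{\varepsilon\downarrow0}\frac{d_{\bm\theta}}{\Delta_{\bm\theta}^{k/4}}
 \ge\frac{k^{k/4}\,\E|Z|^{k/2}}{2\,\Gamma(1+k/2)}>0,
 \qquad Z\sim N(0,1).
\]
\end{prop}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

For $k=1$ this is Wang's result, with the same constant $2^{1/4}\Gamma(3/4)/\pi$. For any fixed $c<1/k$, these matrices eventually have $k$ blocks of mass $c$. The case $k=3$ therefore shows that the exponent $3/4$ is optimal, a point not settled in \citet{Wang2026a}.

\section{Discussion}\label{sec:discussion}
The proof explains where the exponents come from. At frequency $t$, the signal changes the characteristic function by a relative amount at most of order $\min(1,\Delta t^2)$. Each spectral block contributes a decay factor $|t|^{-1/2}$. With $k\le3$ blocks, the inversion bound is dominated by frequencies near $\Delta^{-1/2}$ and has order $\Delta^{k/4}$. The general fourth-root bound is just the case of one block. Under the spread condition of Corollary~\ref{cor:linear}, bounded frequencies dominate and the error is linear. The lower bound is driven by bounded frequencies, which is why it holds for every spectrum.

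Like Wang's theorem, our results concern the Kolmogorov distance between two Gaussian references. The inequality of \citet{Kosov2021} also controls total variation, which our argument does not. The calibration results and confidence certificates of \citet{Wang2026a} address separate questions and are not treated here.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{The shifted-null boundary}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Delta=\Delta_{\bm\theta}$ and $d=d_{\bm\theta}$. Expand $\bm G=\sum_j\sqrt{\lambda_j}Z_j\bm e_j$ in an orthonormal eigenbasis of $\bm\Omega$, with independent standard normal $Z_j$. Put $\rho_j=\lambda_j/\sqrt A$ and $b_j=\sqrt{\lambda_j/A}\,\bm e_j^\top\bm\theta$, so that $\sum_j\rho_j^2=1$ and $\sum_jb_j^2=\Delta$. Then $d=d_{\mathrm K}(X,Y)$, where
\[
 Y=\frac{T_0^*}{2\sqrt A}=\frac12\sum_j\rho_jZ_j^2,\qquad
 X=\frac{T_{\bm\theta}^*-\|\bm\theta\|^2}{2\sqrt A}=Y+\sum_jb_jZ_j.
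\]
We may assume $\Delta>0$, since otherwise $X=Y$. Because $X-Y$ is symmetric,
\[
 d\le\max\{\Pr(X<Y),\Pr(X>Y)\}\le1/2.
\]
Completing the square in each coordinate gives $\varphi_Y(t)=\prod_j(1-it\rho_j)^{-1/2}$ and
\[
 \varphi_X(t)=\varphi_Y(t)e^{-\psi(t)},\qquad
 \psi(t)=\frac{t^2}{2}\sum_j\frac{b_j^2}{1-it\rho_j}.
\]
Each $(1-it\rho_j)^{-1}$ has modulus at most $1$ and real part $(1+t^2\rho_j^2)^{-1}\ge(1+t^2)^{-1}$. Hence
\begin{equation}\label{eq:key}
 |\varphi_Y(t)|=\prod_j(1+t^2\rho_j^2)^{-1/4},\qquad
 \frac{\Delta t^2}{2(1+t^2)}\le\re\psi(t)\le|\psi(t)|\le\frac{\Delta t^2}{2}.
\end{equation}

\medskip\noindent\emph{Upper bounds.}
The inversion formula \citep{GilPelaez1951} states that a distribution function $F$ with characteristic function $\varphi$ satisfies $F(x)=\frac12-\frac1\pi\int_0^\infty\im\{e^{-itx}\varphi(t)\}\,dt/t$ at its continuity points, the integral being improper. Subtract the formulas for $X$ and $Y$. Since $|1-e^{-z}|\le\min(2,|z|)$ when $\re z\ge0$, we obtain from \eqref{eq:key}
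\begin{equation}\label{eq:inversion}
 d\le\frac1\pi\int_0^\infty|\varphi_Y(t)|\,
       \min\left(2,\frac{\Delta t^2}{2}\right)\frac{dt}{t}.
\end{equation}
For a block $I$ of mass $c$, we have $\prod_{j\in I}(1+t^2\rho_j^2)\ge t^2\sum_{j\in I}\rho_j^2\ge ct^2$. So $k$ blocks give $|\varphi_Y(t)|\le(ct^2)^{-k/4}$, and the substitution $t=2u/\sqrt\Delta$ yields
\[
 d\le\frac2\pi\left(\frac{\Delta}{4c}\right)^{k/4}
     \int_0^\infty\frac{\min(1,u^2)}{u^{1+k/2}}\,du
  =\frac2\pi\left(\frac{\Delta}{4c}\right)^{k/4}
     \left(\frac{2}{4-k}+\frac2k\right).
\]
This is \eqref{eq:blocks}. Taking $k=c=1$ gives the fourth-root bound in \eqref{eq:main}.

\medskip\noindent\emph{Lower bound.}
Let $Z\sim N(0,1)$ and $h(x)=e^{-x^2/2}=\E e^{ixZ}$. Since $\int|h'|=2$, integration by parts gives $|\E h(X-s)-\E h(Y-s)|\le2d$ for every real $s$. Take mutually independent copies $X_1,X_2$ of $X$ and $Y_1,Y_2$ of $Y$. Replacing one variable at a time, and using that $h$ is even, we get
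\begin{equation}\label{eq:sym}
 4d\ge\E h(Y_1-Y_2)-\E h(X_1-X_2)
   =\E\{|\varphi_Y(Z)|^2-|\varphi_X(Z)|^2\},
\end{equation}
where the equality is Fubini's theorem. By \eqref{eq:key} and the inequality $1+x\le e^x$, applied to each of the two factors,
\[
 |\varphi_Y(t)|^2-|\varphi_X(t)|^2
 =|\varphi_Y(t)|^2\{1-e^{-2\re\psi(t)}\}
 \ge e^{-t^2/2}\cdot\frac{\Delta t^2}{1+(1+\Delta)t^2}.
\]
Insert this in \eqref{eq:sym}. The probability density $w(t)=2t^2e^{-t^2}/\sqrt\pi$ has second moment $3/2$, so Jensen's inequality for $x\mapsto1/x$ gives
\[
 4d\ge\frac{\Delta}{2\sqrt2}\int_\R\frac{w(t)\,dt}{1+(1+\Delta)t^2}
 \ge\frac{\Delta}{2\sqrt2}\cdot\frac{1}{1+\frac32(1+\Delta)}
 =\frac{\Delta}{\sqrt2\,(5+3\Delta)}.
\]
Since $4\sqrt2<6$, this completes \eqref{eq:main}. The lower bound is strictly increasing in $\Delta$ and both bounds tend to zero with $\Delta$, so the equivalence follows.
\end{proof}

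\subsection{Sharpness of the exponents}\label{app:sharp}
\begin{proof}[Proof of Corollary~\ref{cor:linear}]
The lower bound is in \eqref{eq:main}. As in \citet[Appendix~C.10]{Wang2026a}, concavity gives $\log(1+t^2\rho_j^2)\ge(\rho_j^2/r^2)\log(1+t^2r^2)$. Summing over $j$ bounds $|\varphi_Y|$, and \eqref{eq:inversion} yields
\[
 d_{\bm\theta}\le\frac{\Delta_{\bm\theta}}{2\pi}
   \int_0^\infty t(1+r^2t^2)^{-1/(4r^2)}\,dt
 =\frac{\Delta_{\bm\theta}}{\pi(1-4r^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $A=k+\varepsilon^4\to k$, so $a$ has a positive limit and $\Delta_{\bm\theta}=a^2\varepsilon^2/A\to0$. We can write $T_{\bm\theta}^*-\|\bm\theta\|^2=S+2a\varepsilon Z+\varepsilon^2Z^2$, where $S\sim\chi_k^2$ is independent of $Z$. Since $\Pr(T_0^*\le0)=0$,
\[
 d_{\bm\theta}\ge\Pr(T_{\bm\theta}^*-\|\bm\theta\|^2\le0)
 =\E F_S(-2a\varepsilon Z-\varepsilon^2Z^2).
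\]
For each fixed $Z<0$, the argument of $F_S$ is asymptotic to $2\sqrt{k\Delta_{\bm\theta}}\,|Z|$. Moreover, $F_S(v)\sim(v/2)^{k/2}/\Gamma(1+k/2)$ as $v\downarrow0$. Divide by $\Delta_{\bm\theta}^{k/4}$ and apply Fatou's lemma on the event $\{Z<0\}$.
\end{proof}

\section{Comparison with earlier arguments}\label{app:comparison}
Table~\ref{tab:comparison} lists what each bound requires in the two proofs. Up to scale, $e^{-\psi}$ is the characteristic function of the centered compound Poisson variable constructed by \citet[Appendix~C.10]{Wang2026a}. We use only the inequalities \eqref{eq:key}, so that variable does not have to be constructed.

A later paper \citep[Supplement, Section~1.1]{Wang2026b} proves directly that translating a central weighted chi-squared variable by a constant changes its law by at most a square-root amount in total variation. That argument separates spectra with and without a large eigenvalue. Here the perturbation is random and depends on the quadratic form, and no division into spectral cases is needed.

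\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\textwidth}>{\raggedright\arraybackslash}p{0.43\textwidth}>{\raggedright\arraybackslash}p{0.32\textwidth}@{}}
\toprule
Bound & \citet[Appendix~C.12]{Wang2026a} & Appendix~\ref{app:main}\\
\midrule
Fourth-root & Total variation theorem of \citet{Kosov2021}; constant unspecified & Inequality \eqref{eq:inversion} with $k=1$; constant explicit\\[4pt]
Three-block & Poisson-mixture lemma, modulus bound, H\"older estimate for the density, Taylor expansion & The same calculation with $k=3$; constant halved\\[4pt]
Lower & Mixed fourth moments and optimized truncation; order $\Delta^2$ & Symmetrization \eqref{eq:sym} and Jensen's inequality; order $\Delta$\\[4pt]
Bound $1/2$ & Sign of the linear term & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

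\end{document}
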